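# False Convergence of the Q Method Near Nondegenerate Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give limits on the local and "warm starting" theory of the Q method without line search. Take any real semidefinite program of order $n\ge7$ with a strictly complementary, nondegenerate solution whose nonzero primal eigenvalues, and nonzero dual eigenvalues, are distinct. We prove that the method converges to an infeasible point from an open set of starts within relative distance $9/n$ of the solution. This holds for the exponential and the Cayley update. For programs with two double optimal eigenvalues in a specified pattern, sets of such starts of positive measure come arbitrarily close to the solution. In the worst case, the warm starting radius has exactly the order of the smallest eigenvalue gap, even if null sets are ignored.

**Key words.** Q method, semidefinite programming, symmetric cone programming, Newton's method, warm starting, multiple eigenvalues.

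## 1 Introduction

The Q method [1] keeps the variables of a semidefinite program in the form $X=Q\Lambda Q^T$, $Z=Q\Omega Q^T$ and applies Newton's method to $(Q,\Lambda,\Omega,y)$. Alizadeh and Xia [2] extended it to symmetric cones and added a Newton-type algorithm. They show that this algorithm converges quadratically near a solution, and that it solves a slightly perturbed program when started from the old solution. They assume strict complementarity, nondegeneracy, and their condition (8):

**(D)** The nonzero eigenvalues of $X^*$ are distinct, and so are those of $Z^*$.

Newton's method in the matrix entries does not need (D) [1, 5]. Related methods that update eigenvectors converge at multiple eigenvalues once the rotation inside each cluster is suppressed [6, 7, 8]. One might therefore hope that (D) only excludes a null set of starting points, and that the warm starting radius is essentially independent of the eigenvalue gaps.

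We show that both hopes fail. The following holds for **every** real semidefinite program with a strictly complementary, nondegenerate solution.

1. Suppose (D) holds and $X^*$ or $Z^*$ has three nonzero eigenvalues with successive differences $g_1\neq g_2$. Then the method converges to an infeasible point from an open set of starts, within any distance greater than $\sqrt{2g_1g_2}$ of the solution (Theorem 3.1). Under (D), such a triple always exists when $n\ge7$.
2. Suppose $X^*$ has rank at least five and two double nonzero eigenvalues, and all other nonzero eigenvalues of $X^*$ and of $Z^*$ are simple. Then, for the exponential update, every neighborhood of the solution contains such an open set. For the Newton-type algorithm with the Cayley update, it contains a set of warm starts of positive measure that fail in the same way (Theorem 4.1).

Item 1 covers both updates. The statements about open sets apply to the Newton-type algorithm, and also to the basic interior point iteration with fixed centering parameter $\sigma$ and step fraction $\tau>1-\sigma$. They do not apply to the safeguarded algorithm of [2, §3], and they contradict no theorem of [2].

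Convergence to non-solutions on particular examples is known for line search Newton and interior point methods [4, 9]. Failure on open sets is known for nonsymmetric Rayleigh quotient iteration [3]. Here the constraints are arbitrary, and the failure is determined by the optimal spectrum. Our contraction argument is the usual one for a manifold of fixed points, and our use of primal-dual orthogonality follows [2, Lemma 2.3]. The new ingredients are a stability bound that does not involve the constraints and the construction of stable false fixed points with a prescribed spectrum.

In §2 we reduce false convergence to a question about a $3\times3$ or $5\times5$ matrix. Distinct eigenvalues are treated in §3 and repeated ones in §4. Consequences for warm starting and an example appear in §5, and conclusions in §6. The Appendix expands the Cayley transform at infinity.

### Notations

We write $M\bullet M'=\operatorname{tr}(M^TM')$, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $[M,M']=MM'-M'M$. Index sets used as subscripts select blocks. For a subspace $\mathcal K$, $\mathfrak{so}(\mathcal K)$ is the space of skew matrices with range in $\mathcal K$. Finally,
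$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \operatorname{Cay}(S)=(I+S/2)(I-S/2)^{-1}.$$

## 2 The Q Method Near a Solution

We state the algorithms in §2.1. False fixed points are introduced and linearized in §2.2. In §2.3 we show that linear stability implies false convergence.

### 2.1 Basic Properties

Consider
$$\min\{C\bullet X:\mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\mathcal A^*y+Z=C,\ Z\succeq0\}$$
over real symmetric matrices of order $n$, with $\mathcal A$ surjective. Put $L=\ker\mathcal A$.

**Standing assumption.** The solution $(X^*,y^*,Z^*)$ is strictly complementary and primal and dual nondegenerate.

Thus, in a suitable orthonormal basis, there is a partition $P\cup N$ of the indices such that $X^*$ is supported and positive definite on $P\times P$, and $Z^*$ on $N\times N$. Nondegeneracy says that no nonzero element of $L$ is supported on $P\times P$, and no nonzero element of $L^\perp$ on $N\times N$.

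A *state* is a triple $(Q,\lambda,\omega)$ with $Q$ orthogonal. Let $\Lambda,\Omega$ be the diagonal matrices of $\lambda,\omega$. The Newton system asks for $\Delta\lambda,\Delta\omega,\hat y$ and a skew matrix $S$ with
$$\begin{aligned}\hat X&=Q(\Lambda+\Delta\Lambda+[S,\Lambda])Q^T,&\quad \mathcal A\hat X&=b,\\ \hat Z&=Q(\Omega+\Delta\Omega+[S,\Omega])Q^T,&\mathcal A^*\hat y+\hat Z&=C,\end{aligned}\tag{1}$$
together with $n$ complementarity equations. The full step leads to $(QR(S),\lambda+\Delta\lambda,\omega+\Delta\omega)$ and $y=\hat y$. Here $R=\exp$ as in [2], or $R=\operatorname{Cay}$ as in [1].

**Algorithm N** [2, §4] linearizes $\varphi(\lambda_j,\omega_j)=0$, where $\varphi(s,t)$ is $\min(s,t)$ or $\sqrt{s^2+t^2}-s-t$. It takes full steps. We put $\sigma=0$ for this algorithm.

**Algorithm I** [1] works with positive $\lambda,\omega$ and uses
$$\omega_j\Delta\lambda_j+\lambda_j\Delta\omega_j=\sigma\mu-\lambda_j\omega_j,\qquad\mu=\lambda^T\omega/n,$$
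with fixed $0<\sigma<1$. It has a step fraction $\tau\in(1-\sigma,1)$ and takes the full step whenever no eigenvalue would fall below $1-\tau$ times its current value. Its behavior otherwise will not matter.

Both algorithms are symmetric under interchange of the affine spaces $X^*+L$ and $Z^*+L^\perp$. Changing the signs of columns of $Q$ affects neither the current nor any later $(X,y,Z)$.

**Definition 2.1** A state is a *false start of radius $\rho$* if, in the run from it:

- every Newton system is nonsingular and every step is full;
- every iterate satisfies $\|(X,Z)-(X^*,Z^*)\|<\rho$;
- $(X,y,Z)$ converges to a triple with $X,Z\succeq0$ and $XZ=0$ that violates the linear constraints.

A state is *complementary* if $\lambda_P>0$, $\omega_P=0$, $\lambda_N=0$, $\omega_N>0$. A *false basin of radius $\rho$* is a nonempty open set of false starts of radius $\rho$. We require it to contain complementary states for Algorithm N, and states with $XZ=\mu I$ for Algorithm I.

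A complementary state is described by $w=(Q,D)$, where $D=\Lambda-\Omega=\operatorname{Diag}(d)$. At such a state all the complementarity equations above reduce to $\Delta\omega_P=0$, $\Delta\lambda_N=0$. Write $\Phi(w)$ for the result of the full step. We call $w$ *aligned* if $Q_{PN}=0$.

**Lemma 2.1** *At an aligned state, replace the unknown $S_{jl}$ by $S_{jl}(d_l-d_j)$ whenever $j,l$ both lie in $P$ or both lie in $N$. The resulting system is nonsingular, even if $D$ has repeated entries. Its solution has $\hat X=X^*$ and $\hat Z=Z^*$.*

**Proof:** With $s=S_{PN}$, the unknowns parametrize the pairs $(M,M')=(Q^T\hat XQ,Q^T\hat ZQ)$ such that
$$M_{NN}=0,\qquad M'_{PP}=0,\qquad M_{PN}=-\Lambda_Ps,\qquad M'_{PN}=s\Omega_N.\tag{2}$$
The pair coming from $(X^*,Z^*)$ has this form with $s=0$. The difference of two solutions satisfies (2) and $M\bullet M'=0$, so it has $s=0$. It then vanishes by nondegeneracy. ∎

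### 2.2 False Fixed Points

Let $m\in\{1,2\}$ and $\Gamma=\{1,\dots,2m+1\}\subseteq P$. Choose $2m+1$ of the positive eigenvalues of $X^*$. Let $D_\Gamma+E$ be a symmetric matrix with these eigenvalues, where $D_\Gamma$ is diagonal and $E\ne0$ has zero diagonal. We pad matrices on $\Gamma$ with zeros.

The basis can be chosen so that $X^*-Z^*=D+E$ with $D$ diagonal. The aligned state $w_0=(I,D)$ then represents $(X^*-E,Z^*)$. It is infeasible, because $\mathcal AE\ne0$ by nondegeneracy. We call $D_\Gamma+E$ a *core* in each of the following two cases.

**Exponential core.** The $n$ entries of $d$ are distinct. The skew matrix $S_0$ on $\Gamma$ defined by $[S_0,D_\Gamma]=E$ has eigenvalues $0,\pm\mathrm i\theta_1,\dots,\pm\mathrm i\theta_m$, where the $\theta_i$ are distinct positive multiples of $2\pi$.

In this case let $S_0=\sum\Xi_i$ be the decomposition along the $m$ invariant planes, and let $a\in\mathbb R^\Gamma$ be a unit null vector of $S_0$.

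**Cayley core.** For $i\le m$ and $(p,q)=(2i-1,2i)$ we have $d_p=d_q$ and $E_{pq}\neq0$. There are no other coincidences in $d$.

In this case put $l=2m+1$ and $a=e_l$. Let $\Xi_i$ be the skew matrix whose only entries above the diagonal are
$$(\Xi_i)_{pq}=-4,\qquad(\Xi_i)_{pl}=\frac{2E_{ql}}{d_l-d_p},\qquad(\Xi_i)_{ql}=-\frac{2E_{pl}}{d_l-d_p}.$$
We also include in $\Phi$ a change of sign of the first $2m$ columns of $Q$.

Near $w_0$ we use coordinates $(\xi,\dot d)\mapsto(e^\xi,D+\operatorname{Diag}\dot d)$. The *core map* is the following linear map of $(u,\dot d)\in\mathbb R^m\times\mathbb R^\Gamma$. Put $\xi=\sum u_i\Xi_i$ and
$$\dot d^{\,+}=\operatorname{diag}[E,\xi].\tag{3}$$
For an exponential core put
$$u_i^+=u_i+\frac{\dot S\bullet\Xi_i}{\Xi_i\bullet\Xi_i},\qquad \dot S_{jl}=\frac{[D+E,\xi]_{jl}-(S_0)_{jl}(\dot d_l-\dot d_j)}{d_l-d_j}\quad(j\ne l).\tag{4}$$
For a Cayley core put $u_i^+=u_i+\dot\nu_i$, where $\dot\nu_i=(\dot d_q-\dot d_p)/E_{pq}$. Since $[E,\xi]_{jj}=-2\sum_kE_{jk}\xi_{jk}$, this and (3) give
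$$(u_i,\dot\nu_i)\mapsto(u_i+\dot\nu_i,\,-c_iu_i),\qquad c_i=16-\frac{8E_{pl}E_{ql}}{E_{pq}(d_l-d_p)}.\tag{5}$$
So the eigenvalues of a Cayley core map are the roots of the polynomials $z^2-z+c_i$, and zeros.

Define
$$\mathcal K=\operatorname{span}\{a,\ e_j:j\notin\Gamma\},\qquad \mathfrak c=\operatorname{span}\{\Xi_i\}\oplus\mathfrak{so}(\mathcal K),\qquad\mathcal H=\mathfrak c\times\mathbb R^n.$$
With $f=D_\Gamma^{-1/2}Ea$ and $g=D_\Gamma^{-1/2}a$, define
$$\chi=\tfrac12\big(|f^Tg|+\|f\|\,\|g\|\big),\qquad\chi_j=a^T(d_jI-D_\Gamma)^{-1}Ea\quad(j\in P\setminus\Gamma).$$
None of these quantities involves $\mathcal A$.

**Lemma 2.2** *For a core and the corresponding update, $\Phi$ extends analytically to a neighborhood of $w_0$ and fixes $w_0$. Put $v(w)=\Phi(w)-w$ in the above coordinates.*

*(a) $\operatorname{dist}(v(w),\mathcal H)=o(\|v(w)\|)$ as $w\to w_0$. In particular, $\mathcal H$ is invariant under $\Phi'(w_0)$.*

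*(b) The spectrum of $\Phi'(w_0)$ on $\mathcal H$ consists of the spectrum of the core map, the numbers $\chi_j$, and numbers of modulus at most $\chi$.*

**Proof:** By Lemma 2.1, the solution of the Newton system, in the unknowns of that lemma, is analytic near $w_0$. It has $\Delta d=0$ at $w_0$.

(a) For an exponential core, $S=S_0$ at $w_0$, $e^{S_0}=I$, and $\mathfrak c$ is the centralizer of $S_0$. By the inverse function theorem, every skew $S$ near $S_0$ equals $e^\kappa(S_0+c)e^{-\kappa}$ with small $\kappa\in\mathfrak c^\perp$ and $c\in\mathfrak c$. The differential of $c$ is the orthogonal projection onto $\mathfrak c$, and
$$e^S=e^\kappa e^ce^{-\kappa}=I+c+o(\|c\|).$$

For a Cayley core, $\nu_i=1/S_{pq}=(d_q-d_p)/(Q^T\hat XQ)_{pq}$ is analytic near $w_0$, with differential $\dot\nu_i$. By Lemma A.1, the factor that updates $Q$ is analytic. It equals $I+c+o(\|c\|)$, where $c$ is $\sum\nu_i\Xi_i$ plus the compression of $S$ to $\mathcal K$.

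In both cases $v=(c+o(\|c\|),\Delta d)$, which proves (a). In both cases, too, $\Phi'(w_0)$ adds the compression of the differential $\dot S$ to the $\mathfrak{so}(\mathcal K)$ part of $\xi$.

(b) First suppose $\xi_{PN}=0$. The state is then aligned, and so is its image. By Lemma 2.1, the new $d$ is the diagonal of $T=e^{-\xi}(D+E)e^\xi$, and $S_{jl}$ is $T_{jl}$ divided by the current difference $d_l-d_j$.

On differentiating, this invariant subspace of $\mathcal H$ splits into three parts:

- On $\Gamma$ we obtain the core map.
- For $j\in P\setminus\Gamma$, the column $\xi_{\Gamma j}=ta$ gives $\dot S_{\Gamma j}=-ta+t(d_jI-D_\Gamma)^{-1}Ea$, so $t^+=\chi_jt$.
- All coordinates with no index in $\Gamma$ are sent to zero.

It remains to treat the quotient, which has coordinate $\eta=\xi_{PN}$. Put $Y=\eta+\dot S_{PN}$. Then $\eta^+$ is obtained by projecting the columns of $Y$ onto $\mathcal K$.

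The matrices $Q^T(\hat X-X^*)Q$ and $Q^T(\hat Z-Z^*)Q$ are orthogonal to each other and vanish at $w_0$. Hence their derivatives in any one direction are orthogonal. By (2), the first derivative has zero $NN$ block and $PN$ block $-\Lambda_PY-E\eta$. The second has zero $PP$ block and $PN$ block $Y\Omega_N$. Therefore
$$(\Lambda_PY+E\eta)\bullet(Y\Omega_N)=0.$$

The columns of $\eta$ lie in $\mathcal K$, so $E\eta=Eaa^T\eta$. Set $G=\Lambda_P^{1/2}Y\Omega_N^{1/2}$ and $h=a^T\eta\,\Omega_N^{1/2}$. The identity becomes $G\bullet(G+fh)=0$, that is,
$$\|G+\tfrac12fh\|=\tfrac12\|f\|\,\|h\|.$$
Since $h^+=g^TG$, we get $\|h^+\|\le\chi\|h\|$. Also, $h=0$ implies $\eta^+=0$. So the spectral radius on the quotient is at most $\chi$. ∎

### 2.3 Convergence Results

**Lemma 2.3** *Suppose the spectral radius $\zeta$ of $\Phi'(w_0)$ on $\mathcal H$ is less than $1$, and let $\rho>\|E\|$.*

*(a) For an exponential core, both algorithms have a false basin of radius $\rho$.*

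*(b) The same holds for a Cayley core with $m=1$, provided that $\zeta^2>\sigma$ and that $\zeta$ is a simple, strictly dominant eigenvalue whose eigenvector has $u_1\ne0$.*

*(c) For a Cayley core with all $c_i\ne0$, almost every complementary state near $w_0$ is a false start of radius $\rho$ for Algorithm N.*

**Proof:** A general state near $w_0$ consists of a complementary state $w$ and the small eigenvalues $(\omega_P,\lambda_N)$. The size of the latter is comparable to $\bar\mu=\max_j|\lambda_j\omega_j|$. Let $M$ be the projection onto $\mathcal H$ followed by $\Phi'(w_0)$. If $w^+=\Phi(w)+r$, then Lemma 2.2(a) gives
$$v(w^+)=Mv(w)+o(\|v(w)\|)+O(\|r\|).\tag{6}$$

(a) The Newton system is nonsingular near $w_0$ and depends smoothly on the state. Hence $r=O(\bar\mu)$, and the large eigenvalues change by $o(1)$.

For $\varphi=\min$, the new small eigenvalues are zero. The other $\varphi$ is positively homogeneous, so its linearized equation is $\nabla\varphi\cdot(\lambda_j^+,\omega_j^+)=0$. This makes the new small eigenvalues $O(\bar\mu^2)$. For Algorithm I,
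$$\lambda_j^+\omega_j^+=\sigma\mu+\Delta\lambda_j\Delta\omega_j=\sigma\mu+o(\bar\mu).\tag{7}$$
In all cases $\bar\mu^+\le(\sigma+o(1))\bar\mu$.

For Algorithm I, start with positive products whose ratios are close to $1$. By (7) they keep this property, and each small eigenvalue is multiplied by a number close to $\sigma>1-\tau$. So full steps are taken.

Choose a norm with $\|M\|<1$. In a small neighborhood of $w_0$ there are constants $\vartheta<1$ and $K$ such that
$$\|v^+\|\le\vartheta\|v\|+K\bar\mu,\qquad\bar\mu^+\le\vartheta\bar\mu,\qquad\|w^+-w\|\le\|v\|+K\bar\mu.$$
Summing, the total displacement is $O(\|v^0\|+\bar\mu^0)$. A run that starts close enough to $w_0$ therefore stays in this neighborhood and converges to a complementary state. The limit is infeasible because $w_0$ is. The multipliers $\hat y$ converge by continuity.

(b) Use the unknown $t=S_{12}(\lambda_2-\lambda_1)$. The corresponding entry of $Q^T\hat ZQ$ is $\psi t$, where $\psi=(\omega_2-\omega_1)/(\lambda_2-\lambda_1)$. By Lemmas 2.1 and A.1, the step is a smooth function of the state and of $\psi$, for small $\psi$. So, while $\psi$ is small, the estimates on the small eigenvalues in (a) remain valid, and $r=O(\bar\mu+|\psi|)$.

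Let $e$ be the eigenvector of $\zeta$. Write $v=v_1e+v'$, with $v'$ in the complementary $M$-invariant subspace. Norm that subspace so that $\|Mv'\|\le\zeta'\|v'\|$ with $\zeta'<\zeta$. Consider the states near $w_0$ with
$$\|v'\|<\epsilon_1|v_1|,\qquad\bar\mu<\epsilon_2v_1^2.\tag{8}$$

The $(1,2)$ entry of the rotation part of $v$ is $-4\nu_1+o(\|v\|)$, and that of $e$ is nonzero. So, for small $\epsilon_1$, $|\lambda_2-\lambda_1|$ is comparable to $|v_1|$ on (8). Thus the Newton system is nonsingular there, and $\psi$ and $r$ are $O(\epsilon_2|v_1|)$. By (6),
$$v_1^+=\big(\zeta+O(\epsilon_2)+o(1)\big)v_1,\qquad\|v'^+\|\le\big(\zeta'\epsilon_1+O(\epsilon_2)+o(1)\big)|v_1|.$$

Since $\zeta'<\zeta$ and $\sigma<\zeta^2$, the inequalities (8) are preserved if $\epsilon_2$ and the neighborhood are small enough. Then $v$, $\bar\mu$ and $\psi$ tend to zero geometrically, and we conclude as in (a).

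The set (8) is open. It contains $w_0+se$ for small $s\ne0$, since $v(w_0+se)=(\zeta-1)se+O(s^2)$. It therefore also contains states with $XZ=\mu I$.

(c) The argument of (a) with $\bar\mu=0$ applies to the extended map $\Phi$ on a small ball around $w_0$. An orbit is a run of Algorithm N unless some $\nu_i$ vanishes on it. Each $\nu_i\circ\Phi^k$ is analytic on the ball. Its differential at $w_0$ is nonzero, because (5) is invertible. So the exceptional starts form a countable union of null sets. ∎

## 3 Distinct Eigenvalues

In this section we construct a stable $3\times3$ core with any prescribed spectrum that is not an arithmetic progression. We begin with a family whose core map is nilpotent.

**Lemma 3.1** *Suppose an exponential core with $m=1$ has $(S_0)_{12}=s_1\ne0$, $(S_0)_{23}=s_2\ne0$ and $(S_0)_{13}=0$. Put $h_1=d_2-d_1$ and $h_2=d_3-d_2$. The core map is nilpotent if*
$$\frac{h_1}{h_2}+\frac{h_2}{h_1}=2\left(\frac{s_1^2}{s_2^2}+\frac{s_2^2}{s_1^2}\right).\tag{9}$$

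**Proof:** We have $E_{12}=s_1h_1$, $E_{23}=s_2h_2$ and $E_{13}=0$. The $(1,2)$ and $(2,3)$ entries of $[E,S_0]$ vanish. So (3) and (4) read
$$\dot d^{\,+}=2u\,\big(-s_1^2h_1,\ s_1^2h_1-s_2^2h_2,\ s_2^2h_2\big),$$
$$u^+=-\frac{s_1^2(\dot d_2-\dot d_1)/h_1+s_2^2(\dot d_3-\dot d_2)/h_2}{s_1^2+s_2^2}.$$
Two steps multiply $u$ by
$$-\frac{4s_1^4+4s_2^4-2s_1^2s_2^2(h_1/h_2+h_2/h_1)}{s_1^2+s_2^2},$$
which is zero by (9). Hence the third power of the map vanishes. ∎

**Theorem 3.1** *Let the standing assumption and (D) hold. Suppose $X^*$ or $Z^*$ has nonzero eigenvalues $\beta_1<\beta_2<\beta_3$ such that $g_1=\beta_2-\beta_1$ and $g_2=\beta_3-\beta_2$ are different. Then Algorithms N and I, with either update, have false basins of every radius $\rho>\sqrt{2g_1g_2}$.*

**Proof:** By symmetry, assume the $\beta_i$ are eigenvalues of $X^*$.

*Two families.* Let $s>0$ and let $k$ be a large integer. For the exponential update, put $t=s^2/(4\pi^2k^2-s^2)$. Let $h$ be the smaller root of $h+1/h=2(t+1/t)$, and set
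$$M_k(s)=\begin{pmatrix}-h&sh/\sqrt t&0\\ sh/\sqrt t&0&s\\0&s&1\end{pmatrix}.$$
Here $s_1=s/\sqrt t$ and $s_2=s$. So $\theta_1=2\pi k$ and (9) holds.

For the Cayley update, fix $c\in(0,1/4)$ so small that $\zeta=(1+\sqrt{1-4c})/2$ satisfies $\zeta^2>\sigma$. Put $\gamma=2-c/8$ and $t=1/k$, and set
$$M_k(s)=\begin{pmatrix}0&t&\gamma t/s\\t&0&s\\\gamma t/s&s&1\end{pmatrix}.$$
Then $c_1=c$ in (5).

These properties are unchanged under $M\mapsto\alpha M+\alpha'I$ with $\alpha\neq0$.

*Matching the spectrum.* As $k\to\infty$, both families converge, locally uniformly in $s$, to
$$(0)\oplus\begin{pmatrix}0&s\\s&1\end{pmatrix}.$$
The ratio of the lower to the upper eigenvalue gap of this limit is
$$\frac{\sqrt{1+4s^2}-1}{\sqrt{1+4s^2}+1},$$
which increases from $0$ to $1$. By the intermediate value theorem, for large $k$ we can choose $s=s(k)$, converging to a positive limit, so that $M_k(s)$ has gap ratio $\min(g_1,g_2)/\max(g_1,g_2)$.

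An affine image $D_\Gamma+E$ of this matrix has eigenvalues $\beta_1,\beta_2,\beta_3$. With $\beta'=\beta_1+\beta_3-\beta_2$,
$$D_\Gamma+E\longrightarrow(\beta_2)\oplus\begin{pmatrix}\beta_2&\pm\sqrt{g_1g_2}\\\pm\sqrt{g_1g_2}&\beta'\end{pmatrix}.\tag{10}$$
In particular, $\|E\|\to\sqrt{2g_1g_2}$.

*Excluding coincidences.* We need $d_1,d_2,d_3$ to differ from the other eigenvalues of $X^*$. For $d_1$ and $d_2$ this follows from (10) and (D). For $d_3$ it suffices to show that $d_3\ne\beta'$ for large $k$, since $d_3\to\beta'$.

By taking traces, $d_3=\beta'$ would make $(d_1+d_2)/2$ an eigenvalue of the core. In the Cayley case this is impossible, because $\det M_k=(2\gamma-1)t^2\ne0$. In the exponential case,
$$\frac ht=\frac{1+h^2}{2(1+t^2)}=\frac12+O(h^2),$$
and therefore
$$\det\Big(M_k+\frac h2I\Big)=-\frac h2\Big(\frac h2\Big(1+\frac h2\Big)-s^2\Big)-\frac{s^2h^2}{t}\Big(1+\frac h2\Big)=-\frac{1+s^2}4h^2+O(h^3).$$
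This is nonzero for large $k$. So we have a core in both cases.

*Stability.* In the exponential case $a$ is proportional to $(s_2,0,s_1)$, and in the Cayley case $a=e_3$. In both cases $a$ and $Ea$ have disjoint supports. Hence $f^Tg=0$ and every $\chi_j$ vanishes. Also $a\to e_3$, so
$$\chi\to\frac12\sqrt{\frac{g_1g_2}{\beta_2\beta'}}<\frac12,$$
because the limit in (10) is positive definite.

For the exponential update, Lemmas 2.2 and 3.1 now give a spectral radius below $1/2$. For the Cayley update, $\zeta>1/2$ is a simple eigenvalue, its eigenvector has $u_1\ne0$, and all other eigenvalues have modulus below $1/2$. Lemma 2.3 completes the proof. ∎

**Corollary 3.1** *If $n\ge7$ and the standing assumption and (D) hold, then both algorithms, with either update, have a false basin of radius*
$$\frac9n\max(\|X^*\|_2,\|Z^*\|_2).$$

**Proof:** One of the two matrices, say $X^*$, has rank $r\ge\max(4,n/2)$. Its positive spectrum contains $\lfloor(r-1)/3\rfloor\ge n/12$ nonoverlapping runs of three consecutive gaps. So four of its positive eigenvalues lie in an interval of length at most $12\|X^*\|_2/n$. Some three of these four are not in arithmetic progression. Now use $\sqrt{2g_1g_2}\le(g_1+g_2)/\sqrt2$ and $12/\sqrt2<9$. ∎

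## 4 Repeated Eigenvalues

In this section we let the cores shrink to the solution of one fixed program. Two eigenplanes rotate, and their coupling is tuned so that each stabilizes the other.

**Theorem 4.1** *Let the standing assumption hold. Suppose $X^*$ has two double nonzero eigenvalues $\beta_1\ne\beta_2$ and a simple nonzero eigenvalue $\beta_3$. Suppose all remaining nonzero eigenvalues of $X^*$, and those of $Z^*$, are simple. Then for every $\rho>0$:*

*(a) With the exponential update, Algorithms N and I have false basins of radius $\rho$.*

*(b) With the Cayley update, there is a nonempty relatively open set of complementary states, almost all of which are false starts of radius $\rho$ for Algorithm N.*

**Proof:** Partition $5\times5$ matrices into blocks of sizes $2,2,1$. In this proof, double subscripts $ij$ refer to blocks. Put $D_*=\beta_1I\oplus\beta_2I\oplus\beta_3$.

For a symmetric $2\times2$ matrix $H$, let $\phi(H)$ be its off-diagonal entry, and let $\ell(H)$ be its second diagonal entry minus its first. Note that $x\mapsto(\phi,\ell)(xx^T)$ maps $\mathbb R^2$ onto $\mathbb R^2$.

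Let $U$ be skew with zero diagonal blocks, and put $B=e^{\epsilon U}D_*e^{-\epsilon U}$. Then
$$B_{ij}=\epsilon(\beta_j-\beta_i)U_{ij}+O(\epsilon^2)\quad(i\ne j),\qquad B_{ii}=\beta_iI+\epsilon^2H_i+O(\epsilon^3),\tag{11}$$
where $H_i=\sum_j(\beta_j-\beta_i)U_{ij}U_{ij}^T$. For $i=1,2$, write $H_i=C_i+F_i$, where $C_i$ is the term $j=3-i$ and $F_i$ is the term $j=3$.

We can prescribe these terms as follows. Taking $U_{12}=x_1x_2^T$, we can give the two nonzero vectors $(\phi,\ell)(C_i)$ any directions. Choosing $U_{13}$ and $U_{23}$ afterwards, we can give the two vectors $(\phi,\ell)(H_i)$ any values.

The cores below are orthogonally similar to $B$ and still satisfy (11). So $\|E\|$, $\chi$ and all $\chi_j$ are $O(\epsilon)$, and their diagonal entries stay away from the other eigenvalues of $X^*$. By Lemmas 2.2 and 2.3, only the core map needs attention.

**(b)** Choose $\ell(C_i)=\ell(H_i)=0$ and $\phi(C_i)=-\frac{15}{16}\phi(H_i)\ne0$. Rotations by angles $O(\epsilon)$ inside the two blocks make the diagonal entries of each block equal. The result is a Cayley core. By (5) and (11),
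$$c_i=16-8\,\frac{\phi(F_i)}{\phi(H_i)}+O(\epsilon)=\frac12+O(\epsilon).$$
The roots of $z^2-z+1/2$ have modulus $1/\sqrt2$. So Lemma 2.3(c) applies for small $\epsilon$.

**(a)** *Construction of the core.* Let $\theta_1=2\pi$, $\theta_2=4\pi$ and $S_*=\theta_1J\oplus\theta_2J\oplus0$. We will choose $U$ with
$$\phi(H_i)=\theta_i\,\ell(H_i)\ne0\qquad(i=1,2).\tag{12}$$
Since $\theta_1,\theta_2,\theta_2\pm\theta_1$ are nonzero, there is a skew $\kappa$ with zero diagonal blocks such that $[\kappa,S_*]=U$. Put $\Sigma=e^{\epsilon\kappa}S_*e^{-\epsilon\kappa}$.

The operator $[\Sigma,\cdot\,]$ is skew-adjoint, so the equation
$$W+[\Sigma,W]=B$$
has a unique symmetric solution $W$. The matrix $B-D_*-[\Sigma,D_*]$ is $O(\epsilon^2)$, and its diagonal blocks are $\epsilon^2H_i+O(\epsilon^3)$. If $H_i^0$ denotes the diagonal part of $H_i$, then (12) says that $H_i=H_i^0+[\theta_iJ,H_i^0]$. Hence
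$$W=D_*+O(\epsilon^2),\qquad W_{ii}=\beta_iI+\epsilon^2H_i^0+O(\epsilon^3)\quad(i=1,2).$$

So $W$ has simple spectrum, with gaps $\epsilon^2\ell(H_i)+O(\epsilon^3)$ inside the two blocks. It is diagonalized by an orthogonal matrix $I+O(\epsilon^2)$, followed by rotations of angle $O(\epsilon)$ inside the blocks.

In the new basis $W=D_\Gamma$, $\Sigma=S_0$, and $B=D_\Gamma+[S_0,D_\Gamma]$ is an exponential core. The expansions (11) still hold. With $\xi_*=u_1\theta_1J\oplus u_2\theta_2J\oplus0$, we also have
$$\xi=u_1\Xi_1+u_2\Xi_2=\xi_*+\epsilon V+O(\epsilon^2),\qquad V=[\kappa,\xi_*].$$

*The limit of the core map.* We have $V_{i3}=u_iU_{i3}$. Split $U_{12}=U^c+U^a$ into the parts that commute and anticommute with $J$. Then
$$V_{12}=(2u_2-u_1)U^c+\tfrac13(2u_2+u_1)U^a.$$
The mean of these two coefficients is $\bar u=(4u_2-u_1)/3$. Each of $U^c,U^a$ is a multiple of an orthogonal matrix. So, modulo multiples of $I$,
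$$U_{12}V_{12}^T+V_{12}U_{12}^T\equiv2\bar u\,U_{12}U_{12}^T,$$
and the same holds for the block $21$.

By (11), $[B,\xi]$ has off-diagonal blocks $O(\epsilon)$ and diagonal blocks $\epsilon^2K_i+O(\epsilon^3)$. For $i=1,2$,
$$\begin{aligned}K_i&=u_i\theta_i[H_i,J]-\sum_j(\beta_j-\beta_i)(U_{ij}V_{ij}^T+V_{ij}U_{ij}^T)\\&\equiv u_i\theta_i[H_i,J]-2u_iH_i+\gamma_i(u_1-u_2)C_i,\end{aligned}$$
where $\gamma_1=8/3$ and $\gamma_2=2/3$.

Put $\alpha_i=\gamma_i\phi(C_i)/\phi(H_i)$ and $\alpha_i'=\gamma_i\ell(C_i)/\ell(H_i)$. Rescale $\dot d$ by $\epsilon^{-2}$, and let $t_i=(\dot d_{2i}-\dot d_{2i-1})/(\epsilon^2\ell(H_i))$.

In (4), the off-diagonal blocks of $\dot S$ and of $\Xi_i$ are $O(\epsilon)$, so they do not contribute in the limit. Also $\phi([H,J])=-\ell(H)$ and $\ell([H,J])=4\phi(H)$. Hence, as $\epsilon\to0$, the rescaled core map converges to a map that depends only on $(u,t)$ and satisfies
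$$\begin{aligned}u_i^+&=u_i+\frac{\phi(K_i)}{\phi(H_i)}-t_i=-2u_i+\alpha_i(u_1-u_2)-t_i,\\ t_i^+&=\frac{\ell(K_i)}{\ell(H_i)}=(4\theta_i^2-2)u_i+\alpha_i'(u_1-u_2).\end{aligned}\tag{13}$$

*Tuning.* Put
$$p_i(z)=z^2+2z+4\theta_i^2-2,\qquad q_i(z)=\alpha_iz-\alpha_i'.$$
The characteristic polynomial of (13) is
$$\det\begin{pmatrix}p_1-q_1&q_1\\-q_2&p_2+q_2\end{pmatrix}=p_1p_2-q_1p_2+q_2p_1.$$

The polynomials $p_1,p_2$ differ by a nonzero constant, so they are coprime. Since $z^4-p_1p_2$ has degree at most three, there are real $q_1,q_2$ of degree at most one for which the characteristic polynomial is $z^4$. Neither $q_i$ is zero, because neither $p_i$ divides $z^4$.

Now choose $U$ so that, for some $s_i>0$,
$$(\phi,\ell)(C_i)=\frac{s_i}{\gamma_i}(\theta_i\alpha_i,\ \alpha_i'),\qquad(\phi,\ell)(H_i)=s_i(\theta_i,1).$$
This gives (12) and the required $q_i$. The limit map is then nilpotent, so the spectral radius of the core map tends to zero with $\epsilon$. Lemma 2.3(a) completes the proof. ∎

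## 5 "Warm Starting"

In §5.1 we express the results in terms of perturbed data and show that the order of the radius is sharp. An explicit instance is given in §5.2.

### 5.1 The Radius

**Corollary 5.1** *Let the program and $\rho$ be as in Theorem 3.1, Corollary 3.1 or Theorem 4.1(a). There is a nonempty open set of data $(b',C')$, with $\|b'-b\|\le\|\mathcal A\|\rho$ and $\|C'-C\|\le2\rho$, with the following property. The program $(\mathcal A,b',C')$ satisfies the standing assumption and (D), and Algorithm N for $(\mathcal A,b,C)$, started from the solution of that program, converges to an infeasible point.*

**Proof:** Take a complementary state in the false basin constructed above, and $y$ near $y^*$. Together they solve the program with $b'=\mathcal AX$ and $C'=\mathcal A^*y+Z$. This solution is strictly complementary and satisfies (D). It is nondegenerate because the state is close to an aligned one.

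The derivative of $(w,y)\mapsto(b',C')$ is the matrix of (1) restricted to $\Delta\omega_P=0$, $\Delta\lambda_N=0$. This matrix is nonsingular, so the map is open. ∎

The next result is a quantitative form of the local theorem of [2]. Let $\delta$ be the least distance between two eigenvalues of $W^*=X^*-Z^*$, counted with multiplicity.

**Proposition 5.1** *Under the standing assumption there is $\rho_1>0$ such that, if $\delta>0$, Algorithm N with either update converges quadratically from every complementary state within distance $\min(\rho_1,\delta/140)$ of $(X^*,Z^*)$. The same $\rho_1$ serves for all data near $(b,C)$, whether or not (D) holds at $(b,C)$.*

**Proof:** Write $W=W_+-W_-$ for the decomposition into positive and negative parts. Let $\Pi$ denote orthogonal projection. The map
$$G(W)=\Pi_{L^\perp}(W_+-X^*)+\Pi_L(W_--Z^*)$$
is smooth near $W^*$. The derivatives of $(W_+,W_-)$ range over the pairs (2), so $G'(W^*)$ is invertible by Lemma 2.1. Moreover, $T=\hat X-\hat Z$ is the Newton iterate for $G$ at $W=X-Z$.

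Thus, with $e=\|W-W^*\|$ small, $\|T-W^*\|\le Ke^2$. The data enter $G$ only through an additive constant, so this estimate is locally uniform in the data.

Assume also $e\le\min(1/(4K),\delta/96)$. Then $\|T-W\|\le2e$, the eigenvalue gaps of $W$ are at least $\delta/2$, and $\|S\|\le4e/\delta$. The matrix $R(S)DR(S)^T-D$ equals
$$\int_0^1e^{tS}[S,D]e^{-tS}\,dt\qquad\text{or}\qquad(I-S/2)^{-1}[S,D](I+S/2)^{-1}.$$
In either case it differs from $[S,D]$ by at most $\|S\|\,\|[S,D]\|$. Conjugation by $R(S)$ changes $\Delta D$ by at most $2\|S\|\,\|\Delta D\|$. Hence
$$e^+\le Ke^2+3\|S\|\,\|T-W\|\le(K+24/\delta)e^2\le e/2.$$
For small $\rho_1$ the entries of $D$ keep their signs. Finally, $e\le\sqrt2\,\|(X,Z)-(X^*,Z^*)\|$ and $96\sqrt2<140$. ∎

### 5.2 Examples

For $B\succ0$ of order $n-1$, consider
$$\min\{X_{nn}:\ X\succeq0,\ \text{the leading block of }X\text{ of order }n-1\text{ equals }B\}.\tag{14}$$
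Its solution is $X^*=B\oplus0$, $Z^*=e_ne_n^T$. It satisfies the standing assumption.

**Sharpness.** Let $B$ have eigenvalues $1,1+\delta,1+3\delta$, with $\delta$ small. By Theorem 3.1 and Proposition 5.1, the largest radius within which almost every complementary start leads Algorithm N to the solution lies between $\delta/140$ and $2\delta$.

**Radius zero.** Let $B$ be a positive definite symmetric circulant of order five with three distinct eigenvalues. Then Theorem 4.1 applies, and this radius is zero.

**An explicit false start.** For $0<t\le1/30$, let
$$B=I+t\begin{pmatrix}-1&\sqrt2\pi&0\\\sqrt2\pi&0&\sqrt2\pi(2+\sqrt3)\\0&\sqrt2\pi(2+\sqrt3)&2+\sqrt3\end{pmatrix}.$$
This is an exponential core with $s_1=s_2=\sqrt2\pi$. It satisfies (9) and has $\chi<0.26$.

Start Algorithm N from the solution of (14) with the off-diagonal entries of $B$ deleted. The Newton step is one full turn, so the iterate does not move. By Lemma 2.3, all nearby starts also converge to infeasible points. The perturbation of the data is only $O(t)$.

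## 6 Conclusion

Condition (D) cannot be dropped from the local theory of the Q method for symmetric cones, even if convergence is required only from almost every start. Under (D), false basins occur on every strictly complementary, nondegenerate real semidefinite program of order at least seven. The worst-case warm starting radius is proportional to the eigenvalue gap.

Our runs use large rotations, and we give no lower bound on the volume of the basins. We have not treated variants that limit the rotation or enforce a decrease in infeasibility. Other multiplicity patterns and the other simple Jordan algebras also remain open.

## A Appendix

### A.1 The Cayley Transform at Infinity

**Lemma A.1** *Let*
$$S=\begin{pmatrix}\bigoplus_{i\le m}\nu_i^{-1}J+M&U\\-U^T&T\end{pmatrix},$$
*where $M$ and $T$ are skew and $M$ has zero $2\times2$ diagonal blocks. Put $\Theta=(-I_{2m})\oplus I$ and $J_\nu=\bigoplus_i\nu_iJ$. Then $\operatorname{Cay}(S)\Theta$ extends analytically to $\nu=0$. Locally uniformly in $M$ and $U$,*
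$$\operatorname{Cay}(S)\Theta=I+\begin{pmatrix}-4J_\nu&2J_\nu U\\2U^TJ_\nu&T-U^TJ_\nu U\end{pmatrix}+O(\|\nu\|^2+\|T\|^2).$$

**Proof:** Since $\bigoplus\nu_i^{-1}J=-J_\nu^{-1}$, the leading block of $I-S/2$ has inverse
$$A=\big(I+J_\nu(2I-M)\big)^{-1}2J_\nu=2J_\nu+O(\|\nu\|^2),$$
which is analytic at $\nu=0$. The Schur complement of that block is $I-T/2+U^TAU/4$. Block inversion gives, up to second order terms,
$$(I-S/2)^{-1}=\begin{pmatrix}2J_\nu&J_\nu U\\-U^TJ_\nu&I+T/2-U^TJ_\nu U/2\end{pmatrix}.$$
Now use $\operatorname{Cay}(S)=2(I-S/2)^{-1}-I$. ∎

At the state $w_0$ of a Cayley core, $T=0$ and only the first column of $U$ can be nonzero. Its entries are $E_{jl}/(d_l-d_j)$ with $l=2m+1$. Hence $U^TJ_\nu U=0$ there, and the coefficient of $\nu_i$ is the matrix $\Xi_i$ of §2.2.
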